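\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Tariff Menus and the Efficiency of Pricing Games in Parallel Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a pricing game in which $n$ relays with private convex costs post charging functions, and a source with fixed demand routes its traffic to minimize its bill. Xiao and Yeh showed that with linear charges, the network cost can be $n$ times the optimum. We ask whether the loss can be removed by changing only the menu of charging functions which relays may post. Types are i.i.d.\ on a compact interval, charges are convex and vanish at zero traffic, and the menu may depend on the prior. For costs of the form $\theta K(r/\theta)$, we show that for every prior and every $n\ge2$, some menu has an exactly efficient Bayesian Nash equilibrium. For costs proportional to $r^p$, we give an explicit menu with Vickrey expected payments, and show that its price of anarchy is $1$ once $n$ is large enough for the given prior. For all concave marginal costs and priors with positive density, some menu has an equilibrium whose expected cost is within a factor $18$ of the optimum. We also show that for some costs and priors, no menu is exactly efficient.
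\end{abstract}

\section{Introduction}

A simple way to reward selfish relays is to let each one post a charging function. The source then buys the cheapest combination of rates and pays what was asked. It needs no bargaining power, since it never has to take an action that it would regret after seeing the charges. Xi and Yeh \cite{XiYeh} analyzed such pricing games with complete information.

Xiao and Yeh \cite{XY} studied the game when the quality of each path is known only to its relay. Their general model lets a relay choose from an arbitrary set of signals, and their analysis of pricing under incomplete information takes this set to be the linear functions. In the resulting symmetric equilibrium, one relay carries all the traffic. For concave marginal costs, the price of anarchy is at most the number $n$ of relays, and quadratic costs attain this bound. They explain the loss by observing that a relay which does not know the other types cannot compute the optimal allocation.

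In economic terms, the game is a pay-as-bid auction for a divisible good. Ausubel et al.\ \cite{ACPRW} showed that with unrestricted bid curves, such auctions are generically inefficient, because bidders shade different units by different amounts. Efficiency is known in special symmetric cases with constant marginal values \cite{ACPRW}, in the limit of a large market \cite{Swinkels}, and in position auctions, where the allocation depends only on ranks \cite{DFP}. Pycia and Woodward \cite{PW} pursue efficiency by designing the auctioneer's supply curve. For an indivisible item, Palazzotto and Cristi \cite{PC} quantify the inefficiency of first-price procurement and the effect of price caps.

Improving a mechanism by restricting its messages is an established idea \cite{Milgrom}. Johari and Tsitsiklis \cite{JT} use a one-parameter family of supply functions to obtain approximate efficiency under a uniform price. Vanelli, Como and Fagnani \cite{VCF} restrict pay-as-bid supply functions to be Lipschitz, and obtain efficiency for quadratic costs in a limit. Garimidi, Neuder and Roughgarden \cite{GNR} combine proportional allocation with pay-as-bid payments. These three equilibrium analyses assume complete information. We know of no earlier construction which makes a pay-as-bid auction with convex charges exactly efficient for finitely many bidders with private, strictly convex costs and an arbitrary common prior.

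In this work, we treat the signal set of \cite{XY} as the design variable. A protocol publishes a menu of convex tariffs, and each relay picks one. The source, whose demand is inelastic, remains passive. With i.i.d.\ types, we show that the answer to the following question is often yes: \emph{can the menu alone remove the loss due to incomplete information?}

We first consider a class of costs which includes all costs proportional to $r^p$, $p>1$, and the Shannon power cost with private bandwidth. We give an explicit menu with an exactly efficient equilibrium, in which expected payments equal those of the Vickrey--Clarke--Groves (VCG) mechanism. The tariffs are Laplace transforms of the bid function of a single-item first-price auction. For costs proportional to $r^p$, a fixed prior and large $n$, there is no other equilibrium. For quadratic costs, the price of anarchy thus falls from order $n$ to $1$.

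Next, we show that for general convex costs, monotone proportional allocation rules are equilibrium outcomes of suitable menus, although the payments may be large. This gives exact efficiency for all costs of the form $\theta K(r/\theta)$. For concave marginal costs and priors with positive density, it gives an equilibrium within a factor $18$ of optimal in expectation, for every $n$. For the Shannon power cost with private channel gain, we show that an efficient menu exists when the source rate is high relative to the range of gains, and we give a three-relay prior for which none exists.

\section{Network Model}

\subsection{Traffic Allocation and Cost Functions}

A source sends traffic at a fixed rate $r_s$ through $n\ge2$ parallel relays. We measure traffic as a fraction of $r_s$, so the feasible allocations are $R=\{\mathbf r\in\mathbb R_+^n:\sum_i r_i=1\}$.

Relay $i$ privately observes its type $\theta_i$. The types are independent with common distribution $F$. Let $\Theta=[\tl,\tu]$, with $0<\tl<\tu<\infty$, be the smallest interval containing the support of $F$. No density is assumed unless stated.

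Forwarding a fraction $r$ costs $C(\theta_i,r)$. The function $C$ is continuously differentiable on $\Theta\times[0,1]$, strictly increasing and strictly convex in $r$, and $C(\theta,0)=0$. The marginal cost $c=\partial C/\partial r$ is nonincreasing in $\theta$. It follows that $C_\theta=\partial C/\partial\theta$ is nonpositive and nonincreasing in $r$.

We call the cost \emph{scalable} if $C(\theta,r)=\theta K(r/\theta)$. A cost $\alpha r^p$ with private coefficient $\alpha$ is scalable, with $\theta=\alpha^{-1/(p-1)}$ and $K(u)=u^p$. So is the transmit power $\theta(2^{r_sr/\theta}-1)$ of a Gaussian channel with private bandwidth $\theta$ and unit noise density.

\subsection{Socially Optimal Allocation}

The socially optimal allocation is the unique minimizer of $\sum_iC(\theta_i,r_i)$ over $R$. We write $\OPT$ for its cost. For scalable costs, it is
\begin{equation}\label{eq:opt}
r_i^*=\theta_i\Big/\sum_j\theta_j,
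\end{equation}
since this equalizes the marginal costs $K'(r_i/\theta_i)$.

\subsection{Game Structure}

\begin{definition}
A tariff is a differentiable, nondecreasing, convex function $B$ on $[0,1]$ with $B(0)=0$. A menu is a set of tariffs.
\end{definition}

The menu is fixed before the types are drawn, and may depend on $n$, $C$ and $F$. The relays observe their types and simultaneously choose tariffs $B_i$ from the menu. The source chooses $\mathbf r\in R$ to minimize $\sum_iB_i(r_i)$, and relay $i$ earns $B_i(r_i)-C(\theta_i,r_i)$. This is the game with limited source bargaining power of \cite{XY}.

\begin{definition}
A Bayesian Nash equilibrium assigns to each type of each relay a tariff which maximizes its expected profit, this profit being nonnegative. The equilibrium is efficient if its allocation is socially optimal at every type vector in $\Theta^n$.
\end{definition}

Our menus have the form $\{B_x:x\in\Theta\}$. We call the choice of $B_x$ a \emph{report} of $x$, and the report $x=\theta_i$ \emph{truthful}.

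The conditions on a tariff are the usual rules of a pay-as-bid auction: marginal prices are nonnegative and nondecreasing, and only carried traffic is paid for. Without them the problem is easy, since each relay could charge its true cost plus a fixed expected-externality fee \cite{AGV}.

\section{Pricing Games with Scalable Costs}

\subsection{Menus Generated by Bid Functions}

Let $H$ be differentiable and strictly convex, and suppose that relay $i$ posts $x_iH(r/x_i)$. As in \eqref{eq:opt}, the source's unique response is $r_i=x_i/\sum_jx_j$, whatever $H$ is. We may therefore choose $H$ solely to provide incentives. The difficulty is that one convex function must serve all types.

We use the classical fact that $x_i/\sum_jx_j$ is the probability that $i$ is first in a race of independent exponential clocks with rates $x_j$. (The same fact underlies the market shares in \cite{EK}.) Imagine that the winner receives $\gamma(\lambda)$ if its clock rings at time $\lambda$. The next lemma turns the bid function $\gamma$ into a tariff. Define
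\[
\widehat\gamma(u)=\int_0^\infty e^{-\lambda/u}\gamma(\lambda)\,d\lambda\quad(u>0),\qquad\widehat\gamma(0)=0 .
\]

\begin{lemma}\label{lem:tr}
Let $\gamma\ge0$ be continuous and strictly increasing on $[0,\infty)$. On any interval $[0,u_0)$ where $\widehat\gamma$ is finite, it is increasing and strictly convex, with
\begin{equation}\label{eq:der}
\widehat\gamma\,'(u)=\int_0^\infty te^{-t}\gamma(ut)\,dt .
\end{equation}
If $S>0$ is random and $L(\lambda)=E\,e^{-\lambda S}$, then for $x>0$,
\begin{equation}\label{eq:rev}
E\left[x\,\widehat\gamma\Big(\frac1{x+S}\Big)\right]=\int_0^\infty xe^{-x\lambda}\gamma(\lambda)L(\lambda)\,d\lambda .
\end{equation}
\end{lemma}

\begin{proof}
For $u>0$, differentiate under the integral and put $\lambda=ut$ to obtain \eqref{eq:der}. At $u=0$, use $\widehat\gamma(u)/u=\int_0^\infty e^{-t}\gamma(ut)\,dt\to\gamma(0)$. The right side of \eqref{eq:der} is nonnegative and strictly increasing in $u$. Equation \eqref{eq:rev} follows from Tonelli's theorem.
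\end{proof}

\subsection{An Efficient Equilibrium with VCG Payments}

We say that $K$ is of \emph{Laplace type} if $K=\widehat\kappa<\infty$ on $[0,\infty)$ for some continuous, strictly increasing $\kappa\ge0$. For $K(u)=u^p$ with $p>1$, take $\kappa(\lambda)=\lambda^{p-1}/\Gamma(p)$. Summing the power series term by term shows that $2^{r_su}-1$ is also of Laplace type.

Let $S=\theta_2+\dots+\theta_n$ and $L(\lambda)=E\,e^{-\lambda S}$. Define
\begin{equation}\label{eq:menu}
\gamma(\lambda)=\frac{1}{L(\lambda)}\int_\lambda^\infty\kappa(t)\,(-L'(t))\,dt,\qquad B_x(r)=x\,\widehat\gamma(r/x).
\end{equation}
The function $\gamma$ is the standard symmetric equilibrium bid \cite{Vickrey,Myerson} in a first-price procurement auction where a bidder whose clock rings at $\lambda$ has cost $\kappa(\lambda)$.

\begin{theorem}\label{thm:main}
Let $C(\theta,r)=\theta K(r/\theta)$ with $K$ of Laplace type. For every $F$ and every $n\ge2$, the functions $B_x$, $x\in\Theta$, form a menu for which truthful reporting is an efficient Bayesian Nash equilibrium. Every type receives its VCG payment in expectation, and no relay ever makes a loss in this equilibrium.
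\end{theorem}

\begin{proof}
Let $\xi$ be an independent unit exponential variable and $Y=\xi/S$. Then $\Pr\{Y>\lambda\}=L(\lambda)$ and $\gamma(\lambda)=E[\kappa(Y)\mid Y>\lambda]$. Given $S$, the variable $Y$ is memoryless, so
\begin{equation}\label{eq:mem}
\gamma(\lambda)=\frac{E[e^{-\lambda S}\kappa(\lambda+\xi/S)]}{E\,e^{-\lambda S}},\qquad
\kappa(\lambda)<\gamma(\lambda)\le E\,\kappa(\lambda+\xi/\tl).
\end{equation}
Since $\kappa$ is increasing, $\kappa(\lambda)\le e^{\lambda/u}K(u)/u$ for every $u>0$. Hence $\gamma(\lambda)=O(e^{\epsilon\lambda})$ for every $\epsilon>0$, and $\widehat\gamma$ is finite everywhere. Also, $\gamma'=(\gamma-\kappa)(-L'/L)>0$. By Lemma~\ref{lem:tr}, each $B_x$ is a strictly convex tariff, and the source splits its traffic in proportion to the reports. Since $\gamma>\kappa$, we have $B_\theta(r)\ge C(\theta,r)$ for all $r$, so a truthful relay never makes a loss.

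Suppose that relay $1$ reports $x$ and the others are truthful. It receives the rate $r=x/(x+S)$. By \eqref{eq:rev}, its expected revenue is
\begin{align*}
\int_0^\infty xe^{-x\lambda}\int_\lambda^\infty\kappa(t)(-L'(t))\,dt\,d\lambda
&=\int_0^\infty(1-e^{-xt})\,\kappa(t)\,E[Se^{-tS}]\,dt\\
&=E\left[SK\Big(\frac1S\Big)-SK\Big(\frac{1-r}{S}\Big)\right],
\end{align*}
where we used $1/(x+S)=(1-r)/S$. The bracket is the cost which relay $1$ saves the other relays, that is, its VCG payment. If its type is $\theta$, its expected profit is
\begin{equation}\label{eq:profit}
E\left[SK\Big(\frac1S\Big)\right]-E\left[\theta K\Big(\frac r\theta\Big)+SK\Big(\frac{1-r}{S}\Big)\right].
\end{equation}
For each $S$, the last bracket is uniquely minimized at $r=\theta/(\theta+S)$. Thus $x=\theta$ is the unique maximizer of \eqref{eq:profit}, even over all $x>0$. The resulting allocation is \eqref{eq:opt}.
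\end{proof}

For an example, take $C=r^2/\theta$ and let $\theta$ be exponential with mean one, as in Rayleigh fading. The support is not compact, but for $n\ge3$ the same calculation applies, with $L(\lambda)=(1+\lambda)^{1-n}$ and $\gamma(\lambda)=\lambda+(1+\lambda)/(n-2)$. The efficient menu is
\[
B_x(r)=\frac{n-1}{n-2}\cdot\frac{r^2}{x}+\frac{r}{n-2},\qquad x>0 .
\]

\subsection{Efficiency Analysis}

As in \cite{XY}, the price of anarchy $\rho(\theta_1,\dots,\theta_n)$ is the largest ratio of equilibrium cost to $\OPT$ at the given type vector. For $C=\theta^{1-p}r^p$, giving all the traffic to the best relay, as linear pricing does, yields the ratio
\begin{equation}\label{eq:lin}
\Big(\sum_i\theta_i\big/\max_i\theta_i\Big)^{p-1}\ge(n\tl/\tu)^{p-1}.
\end{equation}
This grows without bound with $n$. In contrast, our menu has no inefficient equilibrium in a large network.

\begin{theorem}\label{thm:unique}
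Let $C(\theta,r)=\theta^{1-p}r^p$ with $p>1$, and fix $F$. There is $n_0=n_0(p,F)$ such that for $n\ge n_0$, truthful reporting is the only Bayesian Nash equilibrium of the menu \eqref{eq:menu}, even if mixed strategies are allowed. Thus $\rho=1$ at every type vector.
\end{theorem}

The proof is given in the Appendix.

\section{Pricing Games with General Costs}

\subsection{Proportional Allocations}

We now drop the assumption of scalability. We first recall the standard payment formula \cite{Myerson}. Fix an allocation rule. Let $r(x)$ be the random rate of a relay which reports $x$ while the others are truthful, and set
\begin{equation}\label{eq:T}
U(x)=-\int_{\tl}^xE\,C_\theta(y,r(y))\,dy,\qquad T(x)=E\,C(x,r(x))+U(x).
\end{equation}
Both functions are bounded and nonnegative.

\begin{lemma}\label{lem:ic}
Suppose that $r(x)$ is nondecreasing in $x$ for all types of the other relays, and that a report $x$ earns expected revenue $T(x)$ plus a nonnegative constant. Then truthful reporting is optimal and yields nonnegative expected profit.
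\end{lemma}

\begin{proof}
The truthful profit is $U(\theta)$ plus the constant. By reporting $x$ instead, type $\theta$ loses $\int_x^\theta E[C_\theta(y,r(x))-C_\theta(y,r(y))]\,dy$. This is nonnegative because $C_\theta$ is nonincreasing in the rate.
\end{proof}

Simply adding a fee $T(x)$ to a tariff would destroy convexity. We overcome this by constructing strictly convex tariffs which all earn the same expected revenue. A large multiple of them restores convexity without affecting incentives. The underlying bid function is $1/L$, which is the equal-profit pricing of Baye and Morgan \cite{BM} applied to the race.

\begin{theorem}\label{thm:prop}
Let $v:\Theta\to(0,\infty)$ be nondecreasing, and continuous at $\tl$. For every $C$, $F$ and $n\ge2$, there is a menu with a truthful Bayesian Nash equilibrium whose allocation is $r_i=v(\theta_i)/\sum_jv(\theta_j)$.
\end{theorem}

\begin{proof}
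Write $\vl=v(\tl)$ and $\vu=v(\tu)$. Let $S=\sum_{j\ge2}v(\theta_j)$, $L(\lambda)=E\,e^{-\lambda S}$ and $\gamma=1/L$. For every $s>(n-1)\vl$, we have $\Pr\{S\le s\}>0$, so $\gamma(\lambda)=O(e^{s\lambda})$. Hence $\widehat\gamma(u)$ is finite for $u<1/((n-1)\vl)$. Moreover, $\gamma'=(-L'/L)/L\ge\vl$. By \eqref{eq:der}, $\widehat\gamma\,'$ increases at rate at least $2\vl$.

Let $H=\widehat\gamma$ on $[0,1/(n\vl)]$, and continue it as a continuously differentiable function with $H''=2\vl$ beyond this interval. For $w\ge\vl$, the point $1/(w+S)$ lies in the interval, so \eqref{eq:rev} gives
\begin{equation}\label{eq:equal}
E\left[wH\Big(\frac1{w+S}\Big)\right]=\int_0^\infty we^{-w\lambda}\,d\lambda=1 .
\end{equation}

Put $\epsilon=\vl/(n\vu)$ and $\chi(r)=1-(1-r/\epsilon)_+^2$. With $T$ given by \eqref{eq:T} for the proportional rule, define
\[
B_x(r)=\Lambda\,v(x)H\big(r/v(x)\big)+T(x)\chi(r).
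\]
This function is differentiable and nondecreasing, and vanishes at zero. The derivative of its first term increases at rate at least $2\Lambda\vl/\vu$. The derivative of its second term decreases at rate at most $2\sup T/\epsilon^2$. For a large constant $\Lambda$, every $B_x$ is therefore a strictly convex tariff.

For any reports $x_1,\dots,x_n$, the proportional allocation has all $r_i\ge\epsilon$, where $\chi=1$ and $\chi'=0$. All marginal prices there equal $\Lambda H'(1/\sum_jv(x_j))$, so this allocation is the source's unique response. By \eqref{eq:equal}, a report $x$ earns expected revenue $\Lambda+T(x)$. Lemma~\ref{lem:ic} completes the proof.
\end{proof}

Taking $v(\theta)=\theta$ gives the following.

\begin{corollary}
For every scalable cost, every $F$ and every $n\ge2$, some menu has an efficient Bayesian Nash equilibrium.
\end{corollary}

Theorem~\ref{thm:prop} also connects the two bargaining scenarios of \cite{XY}. Let $C=\alpha(\theta)r^p$, and let $F$ have density $f$. The virtual cost in \cite[Theorem 8]{XY} is $\psi(\theta)r^p$, where $\psi=\alpha-\alpha'(1-F)/f$. If $\psi$ is continuous and nonincreasing, take $v=\psi^{-1/(p-1)}$. A passive source then obtains the allocation which minimizes total virtual cost, as a source with full bargaining power does, though it pays more.

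\subsection{Costs with Private Channel Gain}

The motivating cost in \cite{XY} is $C=(2^{r_sr}-1)/\theta$, where $\theta$ is a channel gain. It is not scalable. Put $a=r_s^{-1}\log_2(\tu/\theta)$, and let $[0,\Delta]$ be the range of $a$. Then
\begin{equation}\label{eq:shift}
c=k(a+r),
\end{equation}
with $k(y)=r_s2^{r_sy}\ln2/\tu$. The optimal rates are $r_i=(\ell-a_i)_+$, where the water level $\ell$ makes them sum to one.

\begin{theorem}\label{thm:high}
Let $C=(2^{r_sr}-1)/\theta$. If $r_s>(n-1)\log_2(\tu/\tl)$, then for every $F$, some menu has an efficient Bayesian Nash equilibrium.
\end{theorem}

\begin{proof}
By assumption, $\sigma=(1-(n-1)\Delta)/n>0$. The optimal rates are
\[
r_i=q(\theta_i)+\frac1n\sum_{j\ne i}a_j,\qquad q(\theta_i)=\frac{1-(n-1)a_i}{n}\ge\sigma .
\]
Define $U$ and $T$ by \eqref{eq:T} for this rule. Choose $\Lambda>4\sup U/\sigma$, and let $z(x)=q(x)-\sigma/2-U(x)/\Lambda$. Let $\phi$ be a differentiable convex function with $\phi(y)=y_+$ for $|y|\ge\sigma/4$. Since $z(x)\ge\sigma/4$, the function
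\[
B_x(r)=C(x,r)+\Lambda\phi(r-z(x))
\]
is a strictly convex tariff. At the optimal allocation for the reported types, $r_i-z(x_i)\ge\sigma/2$, so each marginal price equals the reported marginal cost plus $\Lambda$. The source therefore chooses this allocation. A report $x$ earns expected revenue $T(x)+\Lambda(\sigma/2+\frac{n-1}{n}E\,a_1)$, and Lemma~\ref{lem:ic} applies.
\end{proof}

When relays can be left idle, exact efficiency may be impossible. The next result covers the channel gain cost (with $\tu=1$). It also covers the concave marginal cost $c=a+r$, where $a=\tu-\theta$.

\begin{theorem}\label{thm:no}
Let $n=3$, and let the marginal cost be \eqref{eq:shift}, with $k\ge0$ continuous, strictly increasing and unbounded. Let $a=3$ with probability $1/2$, and otherwise let $a$ be uniform on $[0,\Delta]$. For all sufficiently large $\Delta$, no menu has an efficient Bayesian Nash equilibrium, even if the relays are given different menus.
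\end{theorem}

\begin{proof}
Suppose there is one. Let $b_i(a,\cdot)$ be the marginal price posted by type $a$ of relay $i$. It is continuous and nondecreasing.

Fix $\ell\in(1,\Delta)$. If $y_1,y_2,y_3>0$ sum to one, then the types $a_i=\ell-y_i$ receive the rates $y_i$. Optimality for the source gives $b_1(\ell-y_1,y_1)=b_2(\ell-y_2,y_2)$. Any two values of $y_1\in(0,1)$ can be paired with the same small $y_2$. Hence $b_1(\ell-y,y)=\Phi(\ell)$ for some function $\Phi$ and all $y\in(0,1)$. Locally, $\Phi$ is a translate of a marginal price, so it is nonnegative, continuous and nondecreasing.

Let $g=\Phi-k$. Let $r(a)$ be the random rate of relay $1$, and $\pi(a)$ its expected profit. Since tariffs vanish at zero, for $a$ near $2$ we have
\begin{equation}\label{eq:pi}
\pi(a)=E\int_a^{a+r(a)}g(y)\,dy .
\end{equation}
On the other hand, no type gains by imitating another. As $r(a)$ is continuous in $a$, the two incentive inequalities for a pair of nearby types give
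\begin{equation}\label{eq:env}
\pi'(a)=-E[k(a+r(a))-k(a)],\qquad 0<a<\Delta .
\end{equation}

For fixed $a_2,a_3$, the function $r(a)$ is piecewise linear and $1$-Lipschitz. We may thus take one-sided derivatives under the expectation in \eqref{eq:pi}. By \eqref{eq:env} they agree, so
\[
E\big[g(2+r(2))\,\big(r'_+(2)-r'_-(2)\big)\big]=0 .
\]
A kink of $r$ at $a=2$ requires some $a_j$ to equal the water level. This does not happen if $\min(a_2,a_3)>3$. If $\min(a_2,a_3)<3$, the water level is below $3$, and a kink imposes a nontrivial linear equation on the uniform draws, which has probability zero. On the remaining event $\min(a_2,a_3)=3$, which has positive probability, $r(2)=1$, $r'_-(2)=0$ and $r'_+(2)\le-1/2$. Hence $g(3)=0$, and \eqref{eq:pi} gives $\pi(2)\le\Phi(3)=k(3)$.

With probability at least $1/16$, both $a_2$ and $a_3$ exceed $\Delta/2$, and then $r(a)=1$ for $a\le\Delta/2-1$. By \eqref{eq:env} and $\pi\ge0$,
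\[
\pi(2)\ge\frac1{16}\int_2^{\Delta/2-1}[k(a+1)-k(a)]\,da\ge\frac{k(\Delta/2-1)-k(3)}{16}.
\]
For large $\Delta$ this exceeds $k(3)$, a contradiction.
\end{proof}

\subsection{Efficiency Analysis}

We now consider all concave marginal costs, the class for which \cite[Theorem 4]{XY} gives the bound $n$. By \eqref{eq:lin}, linear pricing can lose a factor of order $n$ in this class even in expectation. By Theorem~\ref{thm:no}, exact efficiency is not always available. We show that a constant factor is. The following lemma decides which relays to leave out of a proportional split.

\begin{lemma}\label{lem:cut}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,1]$ with $nEY_1\ge5$. There is $y^*\in(0,1]$ such that $Z=\sum_iY_i\mathbf 1\{Y_i\ge y^*\}$ satisfies $\Pr\{Z>0\}\ge1-1/e$ and $E[1/Z\mid Z>0]\le2.53$.
\end{lemma}

\begin{proof}
Let $h(y)=nE[Y_1\mathbf 1\{Y_1\le y\}]$. Then $h(y)=o(y)$ as $y\to0$, so $y^*=\sup\{y\le1:h(y)\le4y\}$ is positive. Also, $nE[Y_1\mathbf 1\{Y_1<y^*\}]\le4y^*$. For $x\in[y^*,1]$,
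\[
nE\min(1,Y_1/x)=\int_x^\infty\frac{h(y)}{y^2}\,dy\ge4\ln\frac1x+5 .
\]
Hence the variables $\eta_i=\min(1,Y_i/x)\mathbf 1\{Y_i\ge y^*\}$ satisfy $\sum_iE\eta_i\ge1+4\ln(1/x)$.

Put $\beta=1-1/e$. Taking $x=1$ gives $n\Pr\{Y_1\ge y^*\}\ge1$, so $\Pr\{Z>0\}\ge\beta$. Next, $Z<x$ implies $\sum_i\eta_i<1$, and $Ee^{-\eta_i}\le1-\beta E\eta_i$. Markov's inequality gives
\[
\Pr\{Z<x\}\le e^{1-\beta}x^{4\beta}\le e^{1/e}x^{5/2},\qquad x\in[y^*,1].
\]
Since $Z$ takes no value in $(0,y^*)$,
\[
E[Z^{-1};Z>0]=\int_0^\infty\frac{\Pr\{0<Z<x\}}{x^2}\,dx\le\Pr\{Z>0\}+\frac23e^{1/e}.
\]
The result follows from $1+2e^{1/e}/(3\beta)<2.53$.
\end{proof}

\begin{theorem}\label{thm:const}
Suppose that $c(\theta,r)$ is concave in $r$ and that $F$ has a positive density on $\Theta$. For every $n\ge2$, some menu has a Bayesian Nash equilibrium with
\[
E\sum_iC(\theta_i,r_i)\le18\,E[\OPT].
\]
\end{theorem}

\begin{proof}
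By Theorem~\ref{thm:prop}, it suffices to find suitable weights $v$. We divide $\Theta$ into blocks, starting from the top.

For $b>\tl$, let $F_b$ be $F$ conditioned on $\theta\le b$, with expectation $E_b$. Let $V(b)$ be the expectation of $\OPT$ when one type is $b$ and the other $n-1$ are drawn from $F_b$. Then $V$ is nonincreasing, and $E[\OPT]=E\,V(\max_i\theta_i)$.

Fix $b$. Let $u(\theta)$ minimize $C(\theta,r)-\mu r$ over $r\in[0,1]$. It is continuous in $(\theta,\mu)$ and nondecreasing in $\theta$. Choose $\mu>0$ so that
\begin{equation}\label{eq:fluid}
u(b)+(n-1)E_b\,u=1 .
\end{equation}
Then $u(b)>0$, so $E_b\,u>0$ by continuity, and thus $u(b)<1$. Therefore $c(\theta,u(\theta))=\mu$ whenever $\theta\le b$ and $u(\theta)>0$. For such $\theta$, concavity gives $c(\theta,y)\ge\mu y/u(\theta)$ for $y\le u(\theta)$, and $c(\theta,y)\le\mu\max(1,y/u(\theta))$ for all $y$. Integrating,
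\begin{equation}\label{eq:quad}
C(\theta,u(\theta))\ge\frac{\mu\,u(\theta)}2,\qquad C(\theta,r)\le\mu\Big(r+\frac{r^2}{2u(\theta)}\Big).
\end{equation}
By the definition of $u$, we have $\OPT\ge\mu+\sum_i[C(\theta_i,u(\theta_i))-\mu u(\theta_i)]$. Taking expectations and using \eqref{eq:fluid} and \eqref{eq:quad}, we obtain $V(b)\ge\mu/2$.

We next construct a block with upper endpoint $b$, and weights on it, with the following property. Draw $n$ types from $F_b$, conditioned on at least one lying in the block. Split the traffic among those in the block in proportion to their weights. Then the expected cost is at most $17.2\,V(b)$.

\emph{Case 1: $u(b)>1/6$.} By \eqref{eq:quad}, $C(b,1)\le4\mu\le8V(b)$. By uniform continuity, there is $\delta>0$, independent of $b$, such that $C(\theta,1)\le2C(b,1)$ when $|\theta-b|\le\delta$. Take the block $[b-\delta,b]\cap\Theta$ with equal weights. Since $C(\theta,r)\le rC(\theta,1)$, the cost is at most $16V(b)$.

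\emph{Case 2: $u(b)\le1/6$.} By \eqref{eq:fluid}, Lemma~\ref{lem:cut} applies to $Y_i=6u(\theta_i)$. Take the block $\{\theta\le b:6u(\theta)\ge y^*\}$ with weights $u$. A relay in the block receives $Y_i/Z$, so by \eqref{eq:quad} the cost is at most $\mu(1+3/Z)$. Its conditional expectation is at most $8.6\mu\le17.2\,V(b)$.

Start with $b_0=\tu$, and let $b_{j+1}$ be the lower endpoint of the block built at $b_j$. Common endpoints may be assigned to either block. Case 1 occurs finitely often, and in Case 2, $F(b_{j+1})^n\le F(b_j)^n/e$. After finitely many steps, therefore, $F(b_N)^nC(\tl,1)\le\frac12E[\OPT]$. If $b_N>\tl$, make $[\tl,b_N]$ a last block with equal weights.

Consider the rule which uses only the highest occupied block. Conditional on $\max_i\theta_i\le b_j$, the types are i.i.d.\ with distribution $F_{b_j}$. As $V$ is nonincreasing, the expected cost of this rule is at most
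\[
17.2\sum_{j<N}\Pr\{b_{j+1}<\max_i\theta_i\le b_j\}\,V(b_j)+\tfrac12E[\OPT]\le17.7\,E[\OPT].
\]
Finally, define $v$ by multiplying the weights of block $j$ by $\epsilon^j$. Within each block, the weights are continuous, nondecreasing and bounded away from zero. For small $\epsilon$, the function $v$ thus satisfies the assumptions of Theorem~\ref{thm:prop}. As $\epsilon\to0$, its proportional allocation converges pointwise to the rule above. By bounded convergence, its expected cost is at most $18\,E[\OPT]$ for small $\epsilon$.
\end{proof}

\section{Conclusion}

We have studied how the menu of charging functions affects a relay pricing game with i.i.d.\ private types and an inelastic, passive source. For scalable costs, a suitable menu supports the socially optimal allocation, although no relay can compute that allocation when it bids. For costs of Laplace type, this is achieved at VCG expected payments. For costs proportional to $r^p$, the equilibrium is unique in sufficiently large networks. For general concave marginal costs, exact efficiency can be impossible, but a constant factor is attainable in expectation whenever the prior has a positive density.

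Our menus depend on the prior. Outside Theorem~\ref{thm:unique}, we do not exclude other equilibria, and the constructions of Section IV come with no bound on payments. The best constant in Theorem~\ref{thm:const}, and the cases of asymmetric priors and elastic sources, remain open.

\section{Appendix}

\emph{Proof of Theorem~\ref{thm:unique}:}
Let $m=n-1$ and $\nu=E\theta_1$. Let $\xi,\xi'$ be independent unit exponential variables. All error terms below are uniform over strategies and depend only on $p$ and $F$.

We first rescale the menu. Put
\[
G_m(w)=m^p\,\widehat\gamma\Big(\frac1{mw}\Big)=\int_0^\infty e^{-w\lambda}\,m^{p-1}\gamma(\lambda/m)\,d\lambda .
\]
Since $\kappa$ is homogeneous of degree $p-1$, \eqref{eq:mem} gives
\[
m^{p-1}\gamma(\lambda/m)=\frac{E[e^{-\lambda S/m}\kappa(\lambda+m\xi/S)]}{E\,e^{-\lambda S/m}} .
\]
This is at most $E\kappa(\lambda+\xi/\tl)$, and tends to $E\kappa(\lambda+\xi/\nu)$ by the law of large numbers. By dominated convergence, $G_m$ converges with all its derivatives, uniformly on compact subsets of $(0,\infty)$, to $w^{-p}Q(w)$, where
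\[
Q(w)=E\,\kappa(\xi'+w\xi/\nu).
\]
The elasticity $wQ'(w)/Q(w)$ is $p-1$ times a weighted mean of $w\xi/(\nu\xi'+w\xi)$, which lies in $(0,1)$. By compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:elas}
0\le wQ'(w)/Q(w)\le(p-1)(1-2\delta),\qquad w\in\Theta .
\end{equation}

Suppose that a relay of type $\theta$ reports $x$, and let $W$ be the average of the other reports. Its expected profit, multiplied by $m^p$, is
\[
E\big[xG_m(W+x/m)-\theta^{1-p}x^p(W+x/m)^{-p}\big].
\]
The derivative with respect to $x$ is
\begin{equation}\label{eq:marg}
E\,A(W,x/m)-(x/\theta)^{p-1}E\,D(W,x/m),
\end{equation}
where
\[
A(w,z)=G_m(w+z)+zG_m'(w+z),\qquad D(w,z)=pw(w+z)^{-p-1}.
\]
On $\Theta\times[0,\tu/m]$ and for large $m$, both functions are bounded below by a positive constant, and have uniformly bounded derivatives of first and second order.

Consider any equilibrium, with possibly random reports $X_j$. Let
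\[
t=\max_j\operatorname{ess\,sup}|\ln(X_j/\theta_j)|<\infty,
\]
and suppose that $t>0$. Choose a relay $i$, a type $\theta$ and a best response $x$ such that $d=\ln(x/\theta)$ satisfies $(1-\delta)t\le|d|\le t$. We interpolate between truthful and equilibrium reports. For $\tau\in[0,1]$, let
\[
x_\tau=\theta e^{\tau d},\qquad W_\tau=\frac1m\sum_{j\ne i}\theta_j^{1-\tau}X_j^\tau,\qquad w_\tau=EW_\tau .
\]
All three lie in $\Theta$. With dots denoting derivatives in $\tau$, we have $|\dot x_\tau|\le t\tu$, $|\dot W_\tau|\le tW_\tau$ and $|\dot w_\tau|\le tw_\tau$. By independence, $E|W_\tau-w_\tau|\le\tu/\sqrt m$. Hence, for $P\in\{A,D\}$,
\begin{align*}
E\,P(W_\tau,x_\tau/m)&=P(w_\tau,0)+O(m^{-1/2}),\\
\frac{\partial}{\partial\tau}E\,P(W_\tau,x_\tau/m)&=\frac{\partial P}{\partial w}(w_\tau,0)\,\dot w_\tau+O(tm^{-1/2}).
\end{align*}
Define
\[
\varphi(\tau)=\ln\frac{E\,A(W_\tau,x_\tau/m)}{E\,D(W_\tau,x_\tau/m)}-(p-1)\tau d .
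\]
Since $A(w,0)/D(w,0)=w^pG_m(w)/p$, these estimates give
\[
\dot\varphi(\tau)=\frac{Q'(w_\tau)}{Q(w_\tau)}\,\dot w_\tau-(p-1)d+t\cdot o(1)\qquad(m\to\infty).
\]
By \eqref{eq:elas}, the first term has absolute value at most $(p-1)(1-2\delta)t$. The second has absolute value at least $(p-1)(1-\delta)t$. For large $m$, therefore, $\dot\varphi$ has the sign of $-d$ throughout $[0,1]$.

By \eqref{eq:profit}, the truthful report is optimal over all positive reports when the others are truthful. Thus \eqref{eq:marg} vanishes at $\tau=0$, so $\varphi(0)=0$. It follows that $\varphi(1)$, and with it the marginal profit \eqref{eq:marg} at the equilibrium report $x$, has the sign of $-d$. Moving the report from $x$ slightly toward $\theta$ is then feasible and strictly profitable, a contradiction.

Hence $t=0$, and all relays are truthful almost surely. By \eqref{eq:profit}, the truthful report is then the unique best response of every type. \hfill$\square$

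\end{document}
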